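# Shrinking Abductive Explanations Can Fail on Almost All Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to explain a prediction concisely is to compute an abductive explanation and keep a few of its features, chosen so that they still determine the prediction with high probability. Bounia and Koriche [2023] proposed approximation algorithms for this choice. We show that even the optimal choice can be no better than a coin flip, for almost all instances under the uniform distribution. For every large $D$, we construct a decision tree of depth at most $D$ and an order of its features with the following property. On a $1-o(1)$ fraction of the instances, the standard deletion algorithm, started from all features, returns an abductive explanation whose subsets of size up to $2^{D-O(\log^6 D)}$ all have error at least $\frac12-o(1)$. The same instances have explanations of size $O(\log\log D)$ and error $o(1)$ that use other features. The error is asymptotically optimal, and so is the exponent, since no abductive explanation has $2^D$ features. The proof uses an amplification step in which repairing one source of error activates a larger one. For a second family of trees, we prove an asymptotically tight size bound of $D-o(D)$ that holds for every abductive explanation and for the decision path. No complexity assumption is needed.

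## 1 INTRODUCTION

A user who is told the label that a classifier $h$ gives to an instance $\boldsymbol x$ often wants to know which features are responsible. Formal approaches to explainability answer with an *abductive explanation* [Ignatiev et al., 2019], also known as a prime implicant explanation [Shih et al., 2018] or a sufficient reason [Darwiche and Hirth, 2020]. This is an inclusion-minimal set $I$ of features whose values in $\boldsymbol x$ force the label. The standard model-independent way to compute one is the *deletion algorithm*, which scans the features and drops each one that is not needed.

Such a set may be too long to read. *Probabilistic explanations* [Wäldchen et al., 2021] trade certainty for size. They judge a set $S$ by its error $\epsilon_{h,\boldsymbol x}(S)$, the probability that the label changes when the features outside $S$ are redrawn uniformly. Bounia and Koriche [2023] combine the two notions. Given an abductive explanation $I$ and a budget $k$, they look for a set $S\subseteq I$ of size at most $k$ with minimum error, and they analyze two greedy algorithms for this task. In their experiments, $I$ is the set of features on the path of $\boldsymbol x$ in a decision tree.

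Their guarantees compare the output with the best subset of $I$. The quality of that subset therefore limits every possible improvement of their algorithms. How good is it? A single bad instance is easy to find: for a conjunction and its only positive instance, dropping any feature gives error at least $\frac12$. But this instance is exceptional, and on typical instances a shallow decision tree has short explanations that can be found even by black-box methods [Blanc et al., 2021]. One might thus expect the abductive explanations of a typical instance to contain short, precise subsets.

We show that this expectation fails almost as badly as the size of the tree allows. Fix $\varepsilon\in(0,\frac12)$ and let $D$ be large enough. All fractions of instances refer to the uniform distribution.

- **The deletion algorithm (Proposition 8).** There are a tree of depth at most $D$ and a fixed feature order such that, on a $1-\varepsilon$ fraction of the instances, the following holds. If $I$ is obtained by deletion from the set of all features, then every subset of $I$ of size at most $2^{D-O(\varepsilon^{-2}\log^4D)}$ has error at least $\frac12-\varepsilon$. In any tree of depth $D$, size $2^D$ suffices for error $0$.
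- **Any choice of $I$ (Proposition 9).** There is a tree of depth at most $D$ such that, on a $1-\varepsilon$ fraction of the instances, the same error bound holds for all subsets of size at most $D-O(\log\frac1\varepsilon)$ of all abductive explanations and of the path. With a suitable $I$, size $D$ always suffices for error $0$.

In both cases, the same instances have explanations of size $O(\log\frac1\varepsilon)$ and error at most $\varepsilon$. So the loss comes from the constraint $S\subseteq I$.

The first bound is the main result. We also show that it cannot be reached by trees in which each feature labels a single node: there, size $O((2-\varepsilon)^D)$ typically suffices for error $\varepsilon$. Our construction shares features between branches. Fixing enough of them to reduce the error in one branch diverts the random instance to a much larger branch, and we repeat this $O(\log D)$ times.

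Section 2 defines the problem and gives the upper bounds. Section 3 presents the components of the construction, and Section 4 proves the lower bounds. Section 5 discusses earlier work and open questions.

## 2 SHRINKING ABDUCTIVE EXPLANATIONS

We first fix the notation, and then record what can always be achieved.

### 2.1 NOTATION AND PROBLEM FORMULATION

A classifier is a map $h:\{0,1\}^d\to\{0,1\}$ on the ordered feature set $[d]=\{1,\dots,d\}$. For an instance $\boldsymbol x$ and a set $S\subseteq[d]$, an instance is *covered* by $\boldsymbol x_S$ if it agrees with $\boldsymbol x$ on $S$. We write $\boldsymbol y\sim\boldsymbol x_S$ for a uniformly random covered instance. The *error* and the *advantage* of $S$ are

$$\epsilon_{h,\boldsymbol x}(S)=\Pr_{\boldsymbol y\sim\boldsymbol x_S}[h(\boldsymbol y)\ne h(\boldsymbol x)],\qquad \mathrm{adv}_{h,\boldsymbol x}(S)=\Big|\mathop{\mathbb E}_{\boldsymbol y\sim\boldsymbol x_S}(-1)^{h(\boldsymbol y)}\Big|=|1-2\epsilon_{h,\boldsymbol x}(S)|.$$

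A set is *sufficient* if its error is $0$. It is an *abductive explanation* if it is sufficient and none of its proper subsets is. If $h$ is given by a decision tree, the *path explanation* of $\boldsymbol x$ is the set of features tested on the path of $\boldsymbol x$. The *depth* of the tree is the largest number of tests on a path.

**Problem 1** [Bounia and Koriche, 2023]. Given $h$, $\boldsymbol x$, a set $I\subseteq[d]$ and an integer $k\le|I|$, minimize $\epsilon_{h,\boldsymbol x}(S)$ over the sets $S\subseteq I$ with $|S|\le k$.

Supersets of sufficient sets are sufficient, so Algorithm 1 returns an abductive explanation, which we denote by $\mathrm{Del}(h,\boldsymbol x)$. It depends on the feature order, but not on the representation of $h$.

> **Algorithm 1: Deletion**
>
> **Input:** classifier $h$, instance $\boldsymbol x$
>
> 1. Set $I=[d]$.
> 2. For $i=1$ to $d$: if $I\setminus\{i\}$ is sufficient, drop $i$ from $I$.
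> 3. Return $I$.

Let $k>0$ be real. An instance $\boldsymbol x$ is *$(k,\alpha)$-rigid* for $h$ if every $S\subseteq\mathrm{Del}(h,\boldsymbol x)$ with $|S|<k$ has advantage at most $\alpha$. The classifier is *$(k,\alpha,\delta)$-rigid* if at least a $1-\delta$ fraction of the instances are $(k,\alpha)$-rigid.

We write $\log$ for the binary logarithm. We use Hoeffding's inequality [Hoeffding, 1963] in the following form. A sum of at most $n$ independent $\{0,1\}$-valued variables exceeds its mean by $\tau$ or more with probability at most $e^{-2\tau^2/n}$, and the same bound holds below the mean.

### 2.2 UPPER BOUNDS

**Proposition 1.** Let $h$ be given by a decision tree of depth at most $D$.

1. Every abductive explanation has fewer than $2^D$ features.
2. Every instance has an abductive explanation with at most $D$ features.
3. At least half of the instances satisfy $\epsilon_{h,\boldsymbol x}(\varnothing)\le\frac12$.

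*Proof.* An abductive explanation contains only features that occur in the tree, which gives (1). The path explanation is sufficient, which gives (2). Instances with the majority label satisfy (3). □

Call a tree *read-once* if each feature labels at most one node of the whole tree. For these trees, the first bound improves exponentially on typical instances.

**Proposition 2.** Let $h$ be given by a read-once tree of depth at most $D$, and let $\varepsilon\in(0,\frac12]$ and $\delta\in(0,1)$. For at least a $1-\delta$ fraction of the instances, every abductive explanation has a subset of size at most $\frac4\delta(2-\varepsilon)^D$ and error at most $\varepsilon$.

*Proof.* Fix a label $b$. Let $\lambda_\nu$ be the probability that the subtree at a node $\nu$ outputs $1-b$ on a uniform instance. Given $\boldsymbol x$, define a set of nodes $N(\nu)$ recursively. It is empty if $\nu$ is a leaf or $\lambda_\nu\le\varepsilon$. Otherwise, let $\nu'$ be the child chosen by $\boldsymbol x$ and $\nu''$ the other child. Then $N(\nu)$ consists of $\nu$, of $N(\nu')$, and also of $N(\nu'')$ if the subtree at $\nu'$ outputs $b$ on $\boldsymbol x$.

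Let $Z_\nu=\mathbb E_{\boldsymbol x}|N(\nu)|$. The subtrees at the children $\nu_0,\nu_1$ use disjoint features. So, for an internal node with $\lambda_\nu>\varepsilon$,

$$Z_\nu=1+\Big(1-\frac{\lambda_{\nu_1}}2\Big)Z_{\nu_0}+\Big(1-\frac{\lambda_{\nu_0}}2\Big)Z_{\nu_1}\le1+(2-\varepsilon)\max\{Z_{\nu_0},Z_{\nu_1}\}.$$

Hence $N_b=N(\text{root})$ has expected size at most $2(2-\varepsilon)^D$. By Markov's inequality, $|N_0|+|N_1|\le\frac4\delta(2-\varepsilon)^D$ on at least a $1-\delta$ fraction of the instances.

Now let $b=h(\boldsymbol x)$, let $I$ be an abductive explanation, and let $S$ consist of the features of $I$ that label nodes of $N_b$. Follow the path of $\boldsymbol y\sim\boldsymbol x_S$ to its first node $\nu$ outside $N_b$. Up to that point, the path agrees with $\boldsymbol x$ on $I$. An instance that follows this path to any of these nodes, and equals $\boldsymbol x$ elsewhere, is thus covered by $\boldsymbol x_I$. So the subtrees at $\nu$ and at all its ancestors output $b$ on $\boldsymbol x$.

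It follows that $N(\nu)\subseteq N_b$, and therefore $N(\nu)$ is empty. So $\nu$ is a leaf labeled $b$, or $\lambda_\nu\le\varepsilon$. No feature of its subtree belongs to $S$, so the conditional error is at most $\varepsilon$. □

## 3 SELECTORS, BLOCKS AND DISPERSERS

The construction has three components. Selectors spread an explanation over many places. Blocks reveal that their value has been fixed. Dispersers detect, with few tests, that many blocks are in this state.

### 3.1 SELECTORS

A *selector* of height $n$ is a complete binary tree whose internal nodes test distinct features, ordered by increasing depth. Its leaves are identified with $\{0,1\}^n$. We write $\mathrm{leaf}_{\boldsymbol x}(\nu)$ for the leaf reached from a node $\nu$ by following $\boldsymbol x$.

Give each leaf $\ell$ its own *data feature* $e_\ell$, and place the data features last in the order. The *selector classifier* $\sigma$ outputs the data feature of the leaf reached from the root.

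**Proposition 3.** Let $\sigma$ have height $n$, let $m\le n$, and let $u(\ell)\in\{0,1\}^m$ be the last $m$ bits of a leaf $\ell$. For $I=\mathrm{Del}(\sigma,\boldsymbol x)$, let $p_{\boldsymbol x}$ be the distribution of the leaf reached by $\boldsymbol y\sim\boldsymbol x_I$, and let $q_{\boldsymbol x}$ be its image under $u$. Let $\mathrm{unif}$ be the uniform distribution on $\{0,1\}^m$.

1. If $e_\ell\in S\subseteq I$, then $\boldsymbol y\sim\boldsymbol x_S$ reaches $\ell$ with probability at most $p_{\boldsymbol x}(\ell)$.
2. $\mathbb E_{\boldsymbol x}\|q_{\boldsymbol x}-\mathrm{unif}\|_2^2\le(3/4)^{n-m}$. If $n=4m$, then $\mathbb E_{\boldsymbol x}\|q_{\boldsymbol x}-\mathrm{unif}\|_1\le2^{-m/9}$.

*Proof.* Let $\xi_\nu$ be the value in $\boldsymbol x$ of the data feature of $\mathrm{leaf}_{\boldsymbol x}(\nu)$. Call an internal node *split* if its children $\nu_0,\nu_1$ satisfy $\xi_{\nu_0}=\xi_{\nu_1}$. Consider the walk that moves to a uniform child at split nodes and follows $\boldsymbol x$ at other nodes. A node is *live* if the walk from the root can visit it. Every live node has $\xi_\nu=\sigma(\boldsymbol x)$.

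We follow Algorithm 1 level by level. When it starts a level, the nodes of that level reached by covered instances are, by induction, the live ones. All deeper features are still fixed. So the feature of a node that is not live is dropped, and the feature of a live node is dropped exactly when the node is split. This continues the induction. Finally, the data features that are kept are those of the live leaves.

Thus $p_{\boldsymbol x}$ is the law of the endpoint of the walk. If $e_\ell\in I$, then $\ell$ is live and $p_{\boldsymbol x}(\ell)=2^{-j}$, where $j$ counts the split nodes above $\ell$. Their features are outside $S$, which proves (1).

For a node $\nu$ of height $i\ge m$, let $q_\nu$ be the law of $u(\ell)$ for the walk started at $\nu$. Put $z_\nu=q_\nu-\mathrm{unif}$ and $V_i=\mathbb E\|z_\nu\|_2^2$. We use two symmetries.

- Complementing all data features below $\nu$ preserves $z_\nu$ and flips $\xi_\nu$. So $\xi_\nu$ is a uniform bit independent of $z_\nu$.
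- Swapping the two subtrees of a node, while complementing its feature, preserves the distribution of $\boldsymbol x$. These swaps act transitively on the leaves, so $\mathbb Ez_\nu=0$.

For $i>m$, the variables $z_{\nu_0},z_{\nu_1},\xi_{\nu_0},\xi_{\nu_1}$ and the feature of $\nu$ are therefore independent. With probability $\frac12$ the node is split and $z_\nu=\frac12(z_{\nu_0}+z_{\nu_1})$. Otherwise $z_\nu$ is the vector of the child chosen by $\boldsymbol x$. Hence

$$V_i=\tfrac12\cdot\tfrac12V_{i-1}+\tfrac12V_{i-1}=\tfrac34V_{i-1}.$$

As $V_m\le1$, the first bound in (2) follows. For $n=4m$, the Cauchy–Schwarz inequality bounds the expected $\ell_1$ distance by $(2^mV_{4m})^{1/2}\le(27/32)^{m/2}\le2^{-m/9}$. □

**Example 1.** Selectors already give an exponential lower bound. Leaves with $e_\ell\notin S$ contribute nothing to the advantage, so by (1),

$$\mathrm{adv}_{\sigma,\boldsymbol x}(S)\le\sum_{\ell:\,e_\ell\in S}p_{\boldsymbol x}(\ell)\le\sqrt{|S|}\,\|p_{\boldsymbol x}\|_2 .$$

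The walks from two siblings end in disjoint sets of leaves, so the same recursion gives $\mathbb E\|p_{\boldsymbol x}\|_2^2=(3/4)^n$. By Markov's inequality, $\sigma$ is $(\varepsilon^3(4/3)^n,\varepsilon,\varepsilon)$-rigid. Our goal is to raise the base from $4/3$ to $2$.

### 3.2 BLOCKS

A *block* consists of $2r$ features, in the order $a_1,a_1',\dots,a_r,a_r'$. Its *value* is the inner product $\mathrm{ip}=\bigoplus_ja_ja_j'$. The block *fires* if at most $15r/16$ of its features equal $1$.

The *core* of the block at $\boldsymbol x$ is $\mathrm{Del}(\mathrm{ip},\boldsymbol x)$. It contains both features of each pair equal to $(1,1)$. From every other pair it contains exactly one feature, whose value is $0$.

The block is *typical* at $\boldsymbol x$ if it does not fire and at most $25r/96$ of its pairs equal $(1,1)$. Throughout, we write $\beta=e^{-r/5000}$.

**Proposition 4.** On a uniform instance, a block fires with probability at most $\beta$, and is atypical with probability at most $2\beta$. If the block is typical at $\boldsymbol x$ and $S$ is a subset of its core, then at least one of the following holds:

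1. $\mathrm{adv}_{\mathrm{ip},\boldsymbol x}(S)\le\beta$;
2. the block fires on $\boldsymbol y\sim\boldsymbol x_S$ with probability at least $1-\beta$.

*Proof.* By Hoeffding's inequality, the block fires with probability at most $e^{-r/256}$. It has more than $r/4+r/96$ pairs $(1,1)$ with probability at most $e^{-r/4608}$. This proves the first claim.

Let $j$ be the number of pairs in which $S$ omits a core feature. In such a pair, $S$ fixes either nothing or a single feature of value $1$, so $|\mathbb E(-1)^{aa'}|\le\frac12$. The advantage is thus at most $2^{-j}$, and (1) holds if $j\ge r/64$.

Suppose that $j<r/64$, and let $\rho\le25r/96$ be the number of pairs $(1,1)$ in $\boldsymbol x$. When the whole core is fixed, the expected number of ones is $2\rho+(r-\rho)/2\le57r/64$. Each of the $j$ pairs adds at most $\frac12$, so under $\boldsymbol x_S$ the expectation is at most $58r/64$. The block fails to fire only if it has more than $60r/64$ ones. This has probability at most $e^{-r/1024}\le\beta$. □

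### 3.3 DISPERSERS

The last component is a standard disperser (see, e.g., Sipser [1988]). We need a regular one, so we include the usual probabilistic proof.

**Proposition 5.** Let $\theta\in(0,1)$ and $w=\lceil2/\theta^2\rceil$. Every nonempty set of size $M$ has permutations $\pi_1,\dots,\pi_w$ with the following property, where $\Gamma(v)=\{\pi_1(v),\dots,\pi_w(v)\}$. For every subset $U$ of size at least $\theta M$, fewer than $\theta M$ elements $v$ satisfy $\Gamma(v)\cap U=\varnothing$.

*Proof.* Choose the permutations independently and uniformly. Fix sets $U,V$ of size at least $\theta M$. One permutation maps $V$ outside $U$ with probability at most $(1-\theta)^{\theta M}\le e^{-\theta^2M}$. All $w$ of them do so with probability at most $e^{-2M}$. There are at most $4^M<e^{2M}$ pairs $(U,V)$. □

Since the $\pi_i$ are permutations, each element belongs to $\Gamma(v)$ for at most $w$ values of $v$.

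## 4 LOWER BOUNDS

We first show how to multiply rigidity by nearly $2^m$ at a cost of little more than $m$ in depth. We then add short explanations that no abductive explanation contains, and combine the two steps.

### 4.1 AMPLIFYING RIGIDITY

Let $g$ be a classifier with a tree of depth $D_g$. Fix $\theta\in(0,\frac14)$ and positive integers $m,r$, and put

$$M=2^m,\qquad w=\lceil2/\theta^2\rceil,\qquad\delta=\theta/w.$$

Take permutations of $\{0,1\}^m$ as in Proposition 5. We define a classifier $f$ on the following disjoint groups of features, in this order.

1. A selector $A$ of height $m$, without data features. Its leaves are called *addresses*.
2. A selector $B$ of height $4m$, followed by its data features.
3. Two blocks $(u,0)$ and $(u,1)$ for each $u\in\{0,1\}^m$. We call $u$ a *cell*, and write $\mathrm{val}_u$ for the exclusive or of the values of its two blocks.
4. A copy $g_u$ of $g$ for each cell $u$.

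The features of each block and of each copy are consecutive and keep their own order. Algorithm 2 evaluates $f$.

> **Algorithm 2: The amplified classifier $f$**
>
> **Input:** instance $\boldsymbol y$
>
> 1. Follow $A$ to an address $v$.
> 2. Inspect the *blocks of $v$*, namely $(\pi_1(v),0),(\pi_1(v),1),\dots,(\pi_w(v),0),(\pi_w(v),1)$.
> 3. If one of them fires, let $(u,s)$ be the first that does, and return $g_u(\boldsymbol y)\oplus s$.
> 4. Otherwise, follow $B$ to a leaf $\ell$, and return $H(\boldsymbol y)=e_\ell(\boldsymbol y)\oplus\mathrm{val}_{u(\ell)}(\boldsymbol y)$.

This is a decision tree of depth at most

$$m+4rw+\max\{D_g,\;4m+4r+1\}.\tag{1}$$

On a typical instance, no inspected block fires and the output is $H$. To gain an advantage on $H$, a subset of the abductive explanation must bias the values of many cells. By Proposition 4, doing so makes their blocks fire. The disperser then sends almost all covered instances to the copies of $g$, and the subset is too small to control more than a few of these. The proof below makes this precise.

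**Proposition 6.** Suppose that $g$ is $(k,\alpha,\delta)$-rigid and that

$$m\ge9\log\frac4{\delta^2},\qquad\beta\le\frac{\theta\delta}{16mw}.\tag{2}$$

Then $f$ is $(\delta Mk,\ \alpha+9\theta,\ \delta)$-rigid.

*Proof.* Note that (2) gives $\beta\le\theta$ and $w\le\theta M$. We define a set of good instances, determine what Algorithm 1 keeps on them, and then bound the advantage of small subsets.

**Good instances.** An address is *quiet* if none of its blocks fires at $\boldsymbol x$. An address $v$ is *clean* if $\mathrm{leaf}_{\boldsymbol x}(\nu')$ is quiet for both children $\nu'$ of every internal node on the path to $v$. In particular, clean addresses are quiet. The features of $A$ are independent of the blocks, so a given address is unclean with probability at most $2m\cdot2w\cdot\beta$.

Let $\boldsymbol x'$ be the restriction of $\boldsymbol x$ to the second group, with each data bit $e_\ell$ replaced by $e_\ell\oplus\mathrm{val}_{u(\ell)}(\boldsymbol x)$. It is a uniform instance of the selector classifier $\sigma$ of height $4m$. Put $p=p_{\boldsymbol x'}$ and $q=q_{\boldsymbol x'}$.

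Call $\boldsymbol x$ *good* if it satisfies the following conditions.

- (G1) At most $\theta M$ addresses are unclean.
- (G2) At most $\theta M$ cells have an atypical block.
- (G3) $\|q-\mathrm{unif}\|_1\le\theta$.
- (G4) The instance is $(k,\alpha)$-rigid for $g_u$, for all but at most $2\delta M$ cells $u$.

By Markov's inequality and Propositions 3 and 4, the first three conditions fail with probability at most $4mw\beta/\theta$, $4\beta/\theta$ and $2^{-m/9}/\theta$, respectively. By Hoeffding's inequality, the last fails with probability at most $e^{-2\delta^2M}$. By (2), each of these is at most $\delta/4$. So at least a $1-\delta$ fraction of the instances are good.

Fix a good $\boldsymbol x$, and let $b=f(\boldsymbol x)$ and $I=\mathrm{Del}(f,\boldsymbol x)$. Since a clean address exists, the address of $\boldsymbol x$ is quiet. Hence $b=H(\boldsymbol x)$.

**The output of Algorithm 1.** We prove one claim for each group of features. During the run, "covered" refers to the current set of the algorithm.

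*Claim 1. No feature on the path to a clean address belongs to $I$.*

When the algorithm examines a node $\nu$ on such a path, the descendants of $\nu$ and all later groups are still fixed. Consider an instance that becomes covered if the feature of $\nu$ is dropped. If it avoids $\nu$, its output does not depend on that feature, and so equals $b$. If it visits $\nu$, it follows $\boldsymbol x$ from a child of $\nu$ to a quiet address, and its output is $H(\boldsymbol x)=b$. So the feature is dropped.

*Claim 2. The features of the second group that belong to $I$ form $\mathrm{Del}(\sigma,\boldsymbol x')$.*

While this group is examined, the blocks and the copies are fixed. If a covered instance has an address that is not quiet, its output does not depend on this group. If the address is quiet, the output is $H$, and this case occurs for the address of $\boldsymbol x$. So a feature is dropped exactly when $H$ remains constant. With the blocks fixed, $H$ is $\sigma$ up to the shift of the data bits that defines $\boldsymbol x'$.

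*Claim 3. Let $u$ be a cell with two typical blocks and $q(u)>0$, and let $s=g_u(\boldsymbol x)\oplus b$. The features of the block $(u,s)$ that belong to $I$ form its core.*

It suffices to show that a feature of this block is dropped exactly when the value of the block remains constant.

Suppose that the value remains constant. Let $\boldsymbol y$ be a newly covered instance, and obtain $\boldsymbol y^\circ$ by resetting the block to its state in $\boldsymbol x$. Then $\boldsymbol y^\circ$ was already covered, so $f(\boldsymbol y^\circ)=b$. If $(u,s)$ is the first inspected block that fires on $\boldsymbol y$, then $f(\boldsymbol y)=g_u(\boldsymbol x)\oplus s=b$, because the copies are still fixed. Otherwise, since $(u,s)$ does not fire on $\boldsymbol y^\circ$, the two instances have the same first firing block, or both have none. They also have the same cell values, so $f(\boldsymbol y)=f(\boldsymbol y^\circ)=b$. The feature is dropped.

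Suppose instead that the value becomes non-constant. As $(1-\theta)M>w$, some clean address $v$ has $u\notin\Gamma(v)$. By Claim 1, a covered assignment of $A$ leads to $v$. By Claim 2 and $q(u)>0$, a covered assignment of the second group leads to a leaf $\ell$ with $u(\ell)=u$ and $e_\ell\oplus\mathrm{val}_u(\boldsymbol x)=b$. Combine these with a newly covered assignment of $(u,s)$ that flips its value, and leave all other features as in $\boldsymbol x$. No block of $v$ fires, and the output is $b\oplus1$. The feature is kept.

*Claim 4. The features of $g_u$ that belong to $I$ form either the empty set or $\mathrm{Del}(g_u,\boldsymbol x)$.*

The classifier $f$ depends on these features only through the output of $g_u$. Consider the moment when the algorithm reaches them. If flipping this output changes $f$ for no covered assignment of the other features, they are all dropped. Otherwise, each is dropped exactly when $g_u$ remains constant.

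**The advantage of a small subset.** Let $S\subseteq I$ with $|S|<\delta Mk$, and let $\boldsymbol y\sim\boldsymbol x_S$. The coordinates of $\boldsymbol y$ are independent. Write

$$\mathbb E(-1)^{f(\boldsymbol y)}=X_0+X_1+X_2 .$$

Here $X_0$ is the contribution of unclean addresses, $X_1$ that of clean addresses when an inspected block fires, and $X_2$ that of clean addresses when none fires. By Claim 1, each clean address has probability exactly $1/M$. So $|X_0|\le\theta$ by (G1).

Call a cell $u$ *broken* if $|\mathbb E(-1)^{g_u(\boldsymbol y)}|>\alpha$. By Claim 4, a broken cell is either an exception in (G4) or has at least $k$ features of its copy in $S$. So at most $3\delta M$ cells are broken. Each is inspected from at most $w$ addresses. Hence the probability that the address is clean and the first firing block lies in a broken cell is at most $3\delta w=3\theta$. The copies are independent of the address and of the blocks, so

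$$|X_1|\le\alpha+3\theta .$$

Call a cell *marked* if one of its blocks fires on $\boldsymbol y$ with probability at least $1-\beta$. There are two cases.

Suppose first that at least $\theta M$ cells are marked. By Proposition 5, all but $\theta M$ addresses inspect a marked cell. Hence $|X_2|\le\theta+\beta\le2\theta$.

Suppose now that fewer than $\theta M$ cells are marked. By independence,

$$X_2=\sum_{\ell}\Pr[\boldsymbol y\text{ reaches }\ell\text{ in }B]\;\mathbb E(-1)^{e_\ell}\sum_{v\text{ clean}}\frac1M\,\mathbb E\Big[(-1)^{\mathrm{val}_{u(\ell)}}\,\mathbf 1\{\text{no block of }v\text{ fires}\}\Big].$$

The terms with $e_\ell\notin S$ vanish. For the other terms, the probability of reaching $\ell$ is at most $p(\ell)$, by Claim 2 and Proposition 3. At most $w\le\theta M$ addresses inspect the cell $u(\ell)$, and for every other address the indicator is independent of $\mathrm{val}_{u(\ell)}$. Therefore

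$$|X_2|\le\theta+\sum_uq(u)\,\big|\mathbb E(-1)^{\mathrm{val}_u}\big|.$$

Consider an unmarked cell with two typical blocks and $q(u)>0$. By Claim 3 and Proposition 4, the value of one of its blocks has advantage at most $\beta$. The two blocks are independent, so $|\mathbb E(-1)^{\mathrm{val}_u}|\le\beta$. By (G2), at most $2\theta M$ cells are marked or have an atypical block. By (G3), their total $q$-mass is at most $3\theta$. Hence $|X_2|\le4\theta+\beta\le5\theta$.

In both cases, $\mathrm{adv}_{f,\boldsymbol x}(S)\le\theta+(\alpha+3\theta)+5\theta=\alpha+9\theta$. □

### 4.2 ADDING SHORT EXPLANATIONS

Let $g$ be a classifier on a feature set $F$. Append two groups $Z_0,Z_1$ of $t$ new features each. A group is *high* if at least $5t/8$ of its features equal $1$. Define

$$h(\boldsymbol y)=\begin{cases}1-g(\boldsymbol y)&\text{if }Z_{1-g(\boldsymbol y)}\text{ is high,}\\ g(\boldsymbol y)&\text{otherwise.}\end{cases}\tag{3}$$

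We represent $h$ by the tree that evaluates $g$ and then reads $Z_{1-g(\boldsymbol y)}$. This adds $t$ to the depth.

**Proposition 7.** Let $\varepsilon\in(0,\frac12)$ and $t=\lceil128\ln(8/\varepsilon)\rceil$. At least a $1-\varepsilon/2$ fraction of the instances $\boldsymbol x$ satisfy all of the following.

1. Some set of at most $t$ features has error at most $\varepsilon$ for $h$.
2. If $I$ is an abductive explanation or the path explanation for $h$ and $\boldsymbol x$, then every $S\subseteq I$ satisfies $\epsilon_{h,\boldsymbol x}(S)\ge\epsilon_{g,\boldsymbol x}(S\cap F)-\varepsilon/8$.
3. $\mathrm{Del}(h,\boldsymbol x)\cap F=\mathrm{Del}(g,\boldsymbol x)$.

*Proof.* Put $\eta=e^{-t/128}\le\varepsilon/8$. By Hoeffding's inequality, with probability at least $1-4\eta$ both groups have between $7t/16$ and $9t/16$ ones. Fix such an $\boldsymbol x$. Neither group is high, so $h$ coincides with $g$ as long as both groups are fixed. This proves (3). Let $b=h(\boldsymbol x)=g(\boldsymbol x)$.

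For (1), fix the features of $Z_b$ that equal $1$ in $\boldsymbol x$. The expected number of ones in $Z_b$ is then at least $23t/32$, so $Z_b$ is high with probability at least $1-\eta$. A group with no fixed feature, such as $Z_{1-b}$, is high with probability at most $\eta$. If $Z_b$ is high and $Z_{1-b}$ is not, then $h$ outputs $b$ whatever $g$ outputs. So the error is at most $2\eta$.

For (2), let $I$ be sufficient for $h$. Then $I\cap F$ is sufficient for $g$, so no covered instance reads $Z_b$. Hence an abductive explanation is disjoint from $Z_b$. So is the path explanation. For any $S$ disjoint from $Z_b$, we have $h(\boldsymbol y)\ne b$ whenever $g(\boldsymbol y)\neq b$ and $Z_b$ is not high. The latter condition fails with probability at most $\eta$. □

### 4.3 APPLICATION TO DECISION TREES

We can now prove the main result. By (1), the selector $B$ costs almost no extra depth as long as $4m$ is below the depth already used. Each round can therefore increase the depth by a constant factor, and $O(\log D)$ rounds suffice.

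**Proposition 8.** There is a constant $C$ such that the following holds for every $\varepsilon\in(0,\frac12)$ and every integer $D\ge2$ with $D\ge C\varepsilon^{-2}\log^4D$. Some classifier $h$, with a fixed order of its features, has a decision tree of depth at most $D$ and satisfies, on at least a $1-\varepsilon$ fraction of the instances $\boldsymbol x$:

1. every $S\subseteq\mathrm{Del}(h,\boldsymbol x)$ with $|S|\le2^{\,D-C\varepsilon^{-2}\log^4D}$ has $\epsilon_{h,\boldsymbol x}(S)\ge\frac12-\varepsilon$;
2. some set of at most $C\log\frac1\varepsilon$ features has error at most $\varepsilon$.

*Proof.* Put $L=\lceil4\log D\rceil$ and $\theta=\varepsilon/(9L)$. Let $w$ and $\delta$ be as in Section 4.1, and set

$$m_0=\Big\lceil9\log\frac4{\delta^2}\Big\rceil,\qquad r=\Big\lceil5000\ln\frac{16Dw}{\theta\delta}\Big\rceil,\qquad\Lambda=4rw+4r+1.$$

Then (2) holds for every $m$ with $m_0\le m\le D$. The hypothesis gives $1/\varepsilon\le D$. So $w=O(\varepsilon^{-2}\log^2D)$, while $m_0$, $r$ and $\log(1/\delta)$ are $O(\log D)$. In particular, $L\Lambda=O(\varepsilon^{-2}\log^4D)$.

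For an integer $1\le n\le D$, define $J(n)=0$ if $n<5m_0$, and $J(n)=1+J(n-\lfloor n/5\rfloor)$ otherwise. In the second case $\lfloor n/5\rfloor\ge n/6$, so $J(n)\le\log_{6/5}n\le L$. We claim that some classifier $g^{(n)}$ has a tree of depth at most $n+J(n)\Lambda$ and is

$$\big(\delta^{J(n)}2^{\,n-5m_0},\ \ 9\theta J(n),\ \ \delta\big)\text{-rigid}.$$

If $n<5m_0$, let $g^{(n)}$ be a single feature. The size bound is below $1$, and the empty set has advantage $0$.

Otherwise, apply Proposition 6 to $g^{(n-m)}$ with $m=\lfloor n/5\rfloor\ge m_0$. This gives the claimed rigidity. Since $4m\le n-m$, the depth (1) is at most

$$m+4rw+\big(n-m+(J(n)-1)\Lambda+4r+1\big)=n+J(n)\Lambda .$$

This proves the claim.

Now take $t$ as in Proposition 7 and $n=D-L\Lambda-t$. If $C$ is large enough, then $n\ge1$. The classifier $g=g^{(n)}$ has depth at most $D-t$ and is $(k,\varepsilon,\varepsilon/2)$-rigid, where

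$$\log k\ge n-5m_0-L\log(1/\delta)>D-C\varepsilon^{-2}\log^4D .$$

Define $h$ from $g$ by (3). At least a $1-\varepsilon$ fraction of the instances are $(k,\varepsilon)$-rigid for $g$ and satisfy the conclusions of Proposition 7. These instances satisfy item 2. If $S\subseteq\mathrm{Del}(h,\boldsymbol x)$ and $|S|<k$, then $S\cap F\subseteq\mathrm{Del}(g,\boldsymbol x)$, and so

$$\epsilon_{h,\boldsymbol x}(S)\ge\frac{1-\varepsilon}2-\frac\varepsilon8\ge\frac12-\varepsilon .\qquad\square$$

Taking $\varepsilon=1/\log D$ gives the statement in the abstract. By Proposition 1, the size bound cannot be raised to $2^D$, and no error bound above $\frac12$ can hold on more than half of the instances. By Proposition 2, for fixed $\varepsilon$ and large $D$, no read-once tree has this behavior.

When the tree is available, the exponential bound can be avoided by starting the deletion from the path. The next result shows how much any choice of $I$ can achieve.

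**Proposition 9.** Let $\varepsilon\in(0,\frac12)$, $t=\lceil128\ln(8/\varepsilon)\rceil$ and $D>t$. Some decision tree of depth $D$ satisfies, on at least a $1-\varepsilon$ fraction of the instances:

1. if $I$ is any abductive explanation or the path explanation, then every $S\subseteq I$ with $|S|<D-t$ has error at least $\frac12-\varepsilon$;
2. some set of at most $t$ features has error at most $\varepsilon$.

*Proof.* Apply Proposition 7 to the parity $g$ of $D-t$ features. Every set that omits one of these features has error exactly $\frac12$ for $g$. □

By Proposition 1, the size bound is optimal up to the additive term $t$.

Both results apply to every algorithm for Problem 1, including exact solvers. Fix $\varepsilon$ and take the constant budget $k=t$. On these inputs, the best set of $k$ features has error at most $\varepsilon$, while the returned subset of $I$ has error at least $\frac12-\varepsilon$. This remains true for an algorithm that may exceed its budget, as the greedy ascent method of Bounia and Koriche [2023] does, unless it returns $2^{D-o(D)}$ features in Proposition 8, or at least $D-t$ features in Proposition 9.

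## 5 DISCUSSION

**Related Work.** Problem 1 is due to Bounia and Koriche [2023]. Izza et al. [2022] and Izza et al. [2023] also compute probabilistic explanations by removing features, and report substantial size reductions on benchmarks. Submodular methods have since been applied to abductive explanations inside the path [Bounia, 2025] and to global explanations [Bassan et al., 2026]. Our results do not affect guarantees stated relative to the best subset of $I$. They show how far that subset can be from an unrestricted explanation.

Earlier lower bounds for probabilistic explanations are mainly computational. Wäldchen et al. [2021] treat circuits, and Arenas et al. [2022] prove NP-hardness for decision trees. Kozachinskiy [2023] shows that, for every $\varepsilon>0$ and unless SAT has quasi-polynomial algorithms, no polynomial-time algorithm for decision trees distinguishes two cases: some set of size at most $d^\varepsilon$ has error at most $\varepsilon$, or every set of size below $d-d^\varepsilon$ has error above $1-\varepsilon$. These results concern the difficulty of finding a good set for a specially chosen instance. Ours say that, for almost all instances, the search space contains no good set. In the other direction, Blanc et al. [2021] give a black-box algorithm that finds, on most instances, a precise explanation of size polynomial in the average certificate complexity. That complexity is at most $D$ here. So, for fixed precision and confidence, Proposition 8 separates their method exponentially from deletion followed by optimal shrinking.

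It is known that abductive explanations can be much longer than the shortest one [Blanc et al., 2021] and can use features outside the path [Izza et al., 2020]. The closest construction is that of Audemard et al. [2022], who use a complete read-once tree to obtain exponentially many abductive explanations. Our selector is that tree. These results concern exact explanations, and do not bound the error of their subsets. To our knowledge, such a bound on typical instances is new, as is the amplification step of Section 4.1.

**Perspectives.** The trees in this paper are constructed rather than learned, instances are uniform, and the constants in Proposition 8 are large. The results thus rule out general guarantees for shrinking, but do not predict its behavior on a given dataset. They suggest allowing the search to use features outside the abductive explanation.

Three questions remain open. First, for fixed $\varepsilon$, is a loss of $(\log D)^{\Omega(1)}$ in the exponent of Proposition 8 necessary? Second, our feature order is the same for all instances, but it is part of the construction. With a uniformly random order, does the deletion algorithm typically return an explanation with a precise subset of size polynomial in $D$? Third, which natural classes of classifiers guarantee that some abductive explanation contains a nearly optimal probabilistic explanation?
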